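\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rf}{\mathrm{ref}}

\begin{document}

\title{Optimal Closed-Loop Guarantees for Online Carbon-Aware Power Flexibility of Distributed Data Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed data centers (DCs) can support the grid by reporting, in every time slot, intervals of power levels from which the grid operator chooses. Wang and Chen compute such intervals by Lyapunov optimization and state an optimality gap $B/V$. Their analysis needs stationary inputs and leaves out the operator's choices, although these choices drive the queues. This paper determines the best guarantee for the closed loop under arbitrary arrivals, carbon intensities, rewards and dispatch signals. Suppose that the DCs could be run a fraction $s$ of capacity away from their limits, and that each normalized dispatch signal is known beforehand up to a band of width $\epsilon$. A closed-form online algorithm with backlog $O(V+K)$ earns an explicit fraction $c(s,\epsilon)$ of the flexibility of every clairvoyant schedule with backlog $K$, less $O((K+1)/V)$ per slot. The fraction is $1$ for $\epsilon=0$ and $4s/(1+3s)$ when nothing is known about the dispatch. No online algorithm can improve it. A hard deadline $D$ can be met with additive loss $O(\sqrt{K/D})$, and both additive orders are optimal at $\epsilon=0$. For i.i.d.\ inputs the algorithm is within $O(1/V)$ of the best causal policy, whereas the gap of the original algorithm need not vanish.
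\end{abstract}

\section{Introduction}

The electricity demand of data centers (DCs) is rising quickly, and so are the emissions attributed to it. Much of this demand can be postponed or moved between sites, which makes DCs a promising source of flexibility. To use it, a grid operator needs to know in each time slot which power levels the DCs can accept.

Several studies address this exchange. Reference \cite{fan} scheduled DC regulation capacity under probabilistic power and queue constraints. Reference \cite{jahanshahi} studied DCs that follow a normalized regulation signal. In \cite{li}, an aggregator of deferrable loads sends real-time flexibility feedback to the operator. Lyapunov optimization (LO) \cite{neelybook} was used to compute flexibility intervals for electric vehicles in \cite{yan}, and for carbon-constrained DCs by Wang and Chen \cite{wang}, whose paper is our starting point. Their Theorem~2 bounds the time-average loss of flexibility by $B/V$, where $V$ is the LO parameter. However, it concerns an \textit{open-loop} model, in which work is drained at the lower ends of the intervals and emissions are charged at the upper ends. It does not cover the implemented algorithm, whose queues follow the dispatch. Moreover, its proof needs stationary inputs, and both $B$ and the accompanying delay bound contain queue maxima that are assumed finite.

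General LO theory removes some of these restrictions. Reference \cite{huang} shifted the queues to prevent underflow, and \cite{neelydelay} bounded worst-case delay with persistent-service queues. Sharper tradeoffs are known for i.i.d.\ inputs with additional structure \cite{neelyenergy}. Reference \cite{neelyuniversal} allowed arbitrary sample paths and obtained a gap $O(K/V)$ against policies with $K$-slot lookahead. The work \cite{liang} treated further adversaries and gave lower bounds on a weighted sum of regret and backlog. Nevertheless, these sample-path results assume that the effect of an action is known when it is taken. The effect of a flexibility interval depends on a signal that arrives afterwards.

Such late information is studied in online learning with long-term constraints. Reference \cite{mannor} showed that even the best fixed decision cannot be matched in general. Regret bounds exist against fixed decisions that are feasible on short windows \cite{liakopoulos}, and against given experts that pace their spending \cite{braverman}. Reference \cite{castiglioni} obtained a fraction $\rho/(1+\rho)$ of the best fixed decision, where $\rho$ is a feasibility margin. Ratios governed by the margin are also known against dynamic benchmarks with no backlog limit \cite{balseiro,chiefari}. To our knowledge, the best ratio against a \textit{dynamic schedule with bounded backlog} has not been determined. This is the natural comparison for a DC, which cannot hold work indefinitely.

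We determine this ratio for the model of \cite{wang}, together with the cost of limited backlog and delay. The paper makes two contributions.

(1) \textit{\textbf{Closed-Loop Guarantee}}: We give an algorithm that earns a fraction $c(s,\epsilon)$ of every clairvoyant schedule with bounded backlog, up to an $O(1/V)$ term, on every input path with feasibility margin $s$ (Theorem~\ref{thm:main}). Its backlog, delay and carbon bounds are proved under the same margin condition (Theorem~\ref{thm:queues}). For i.i.d.\ inputs we obtain a gap $B/V$ with $B$ independent of $V$, in both the open and the closed loop.

(2) \textit{\textbf{Matching Limits}}: We prove that $c(s,\epsilon)$ is exactly optimal, even among randomized algorithms with unlimited backlog. With known dispatch, a backlog limit $W$ costs $\Theta(K/W)$ and a deadline $D$ costs $\Theta(\sqrt{K/D})$ against schedules with backlog $K$ (Theorem~\ref{thm:lower}). We also give an i.i.d.\ instance on which the gap of the algorithm in \cite{wang} stays large for every $V$.

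The shifted queues, the service queues and the sample-path comparison are taken from \cite{huang,neelydelay,neelyuniversal}, and the routing is backpressure \cite{tassiulas}. For $\epsilon=0$ our upper bound adapts these tools. The new elements are a rule for offering intervals of partial width, the exact ratio that it attains, and the lower bounds.

Section~\ref{sec:model} sets up the closed-loop problem and Section~\ref{sec:alg} develops the algorithm. Section~\ref{sec:limits} establishes its optimality, and Section~\ref{sec:end} closes the paper.

\section{Problem Formulation}\label{sec:model}
This section describes one time slot, and then defines the schedules against which an online algorithm is measured.

\subsection{System framework}
We use the network of \cite{wang}. Mapping nodes (MNs) $j=1,\dots,J$ receive work and forward it over links $(j,i)$ to DCs $i=1,\dots,I$. Every MN has at least one link, and sums of link variables run over existing links. Work is divisible, is measured in energy units, and is served first-in-first-out (FIFO).

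At the start of slot $t$, the DC operator observes a state $\omega_t$. It consists of arrivals $a_{j,t}\in[0,A_j]$, carbon intensities $\beta_{i,t}\in[0,\bar\beta]$ and rewards $\gamma_{i,t}\in[0,\bar\gamma]$, where $\bar\gamma>0$. The DC operator then chooses transfers $m_{ji,t}$ and intervals $[\check p_{i,t},\hat p_{i,t}]$. It earns
\begin{equation}
f_t=\sum\nolimits_i\gamma_{i,t}w_{i,t},\qquad w_{i,t}=\hat p_{i,t}-\check p_{i,t}.
\end{equation}
Finally, the grid operator issues normalized signals $u_{i,t}\in[0,1]$, and DC $i$ consumes
\begin{equation}
p^d_{i,t}=\check p_{i,t}+u_{i,t}w_{i,t}.
\end{equation}
Before deciding, the DC operator has a forecast band $[\ell_{i,t},\ell_{i,t}+\epsilon]\subseteq[0,1]$ for each signal. The prediction-free case is $\epsilon=1$.

\subsection{Closed-loop flexibility quantification}
\subsubsection{Operating constraints}
The capacity limits are
\begin{equation}\label{eq:cap}
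0\le m_{ji,t}\le M_{ji},\qquad 0\le\check p_{i,t}\le\hat p_{i,t}\le P_i .
\end{equation}
The MN queues $Q_{f,j,t}$, the DC queues $Q_{b,i,t}$ and the carbon queue $Q_{c,t}$ start empty and follow
\begin{subequations}\label{eq:dyn}
\begin{align}
Q_{f,j,t+1}&=Q_{f,j,t}+a_{j,t}-\textstyle\sum_i m_{ji,t},\\
Q_{b,i,t+1}&=Q_{b,i,t}+\textstyle\sum_j m_{ji,t}-p^d_{i,t},\\
Q_{c,t+1}&=\big[Q_{c,t}+\textstyle\sum_i\beta_{i,t}p^d_{i,t}-E\big]^+,
\end{align}
\end{subequations}
where $E$ is the carbon allowance per slot. Only available work can be sent or offered:
\begin{equation}\label{eq:avail}
\begin{aligned}
\textstyle\sum_i m_{ji,t}&\le Q_{f,j,t}+a_{j,t},\\
\hat p_{i,t}&\le Q_{b,i,t}+\textstyle\sum_j m_{ji,t}.
\end{aligned}
\end{equation}
A policy is \textit{admissible} if, in addition, $\EE[Q_T]/T\to0$ for every workload queue and its long-run mean emission rate is at most $E$.

The model of \cite{wang} also lets the routing respond to the dispatch. Our algorithm does not need this freedom, and our lower bounds allow it. The open-loop problem $\mathbf{P1}$ of \cite{wang} corresponds to $u\equiv0$ with emissions charged on $\hat p_{i,t}$.

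\subsubsection{Inputs and benchmarks}
To treat arbitrary and random inputs together, fix $\sigma$-fields $\mathcal F_1\subseteq\mathcal G_1\subseteq\mathcal F_2\subseteq\cdots$. The state and bands of slot $t$ are $\mathcal G_t$-measurable, and $u_t$ is $\mathcal F_{t+1}$-measurable. A \textit{schedule} is a sequence of $\mathcal G_t$-measurable decisions satisfying \eqref{eq:cap}. Two settings are of main interest.
\begin{itemize}
\item In the \textit{pathwise setting}, the probability space is a single point. The inputs form an arbitrary sequence, and a schedule may depend on all of it, including every future dispatch signal.
\item In the \textit{i.i.d.\ setting}, the pairs $(\omega_t,u_t)$ are i.i.d. The field $\mathcal F_t$ is generated by the earlier slots, and $\mathcal G_t$ adds $\omega_t$.
\end{itemize}
The forecast error $e_t$ is the largest distance, over $i$, between $\EE[u_{i,t}\mid\mathcal G_t]$ and its band. It is zero when $\epsilon=1$.

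For $\delta\ge0$, define a vector with four blocks, of sizes $J,I,I,1$:
\begin{equation}
\begin{aligned}
g^\delta_t(m,p)=\big[&a_{j,t}-\textstyle\sum_i m_{ji};\ \sum_j m_{ji}-p_i;\\
&\delta P_i-p_i;\ \textstyle\sum_i\beta_{i,t}p_i-E\big].
\end{aligned}
\end{equation}
The third block is the shortfall from a base load $\delta P_i$. All norms are Euclidean.

\begin{definition}\label{def:reg}
A sequence $h_t$ of such vectors is \textbf{$K$-regular} if there are $\mathcal F_t$-measurable vectors $Y_t$ with $\|Y_t\|\le K$ such that $\EE[h_t-Y_{t+1}+Y_t\mid\mathcal F_t]$ is zero in the first two blocks and nonpositive in the last two. A \textbf{$K$-benchmark with base load $\delta'$} is a schedule for which $g_t^{\delta'}(m_t,p^d_t)$ is $K$-regular.
\end{definition}

Any schedule whose queues \eqref{eq:dyn} stay within norm $K$ is a $K$-benchmark with base load $0$: take $Y_t=[Q_{f,t};Q_{b,t};0;Q_{c,t}]$. We say that such a schedule has backlog $K$.

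\subsubsection{Feasibility margin}
We assume that the work could be served with some room to spare if no flexibility were offered.

\begin{assumption}\label{as:margin}
There are known constants $s\in(0,\frac12]$ and $\sigma>0$, and a schedule with $\check p_t=\hat p_t=p^\rf_t$, such that
\[
\sigma\le m^\rf_{ji,t}\le M_{ji}-\sigma,\qquad sP_i\le p^\rf_{i,t}\le(1-s)P_i,
\]
and $g^0_t(m^\rf_t,p^\rf_t)+[0;0;0;\sigma]$ is $K$-regular.
\end{assumption}

This is a Slater condition that tolerates bursts of size $K$. The algorithm does not know the reference schedule. Regularity persists when $K$ increases, so we use one $K$ for the reference and the benchmark.

\section{Online Algorithm}\label{sec:alg}
The algorithm has parameters $V\ge1$ and $\delta\in[0,s/2]$. Put $M_j=\sum_iM_{ji}$ and
\begin{align*}
R&=\bar\gamma\textstyle\sum_iP_i,\qquad
\eta=\dfrac{\min\{\sigma,\ s^2\min_iP_i\}}{(1+\bar\beta)\sqrt{J+2I+1}},\\
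\Lambda&=R/\eta,\qquad H=R+2\Lambda(2+\bar\beta)\textstyle\sum_iP_i,\\
G^2&=\textstyle\sum_j\max\{A_j,M_j\}^2+\sum_i\max\{P_i,\sum_jM_{ji}\}^2\\
&\quad+\textstyle\sum_iP_i^2+\max\{E,\bar\beta\sum_iP_i\}^2 .
\end{align*}
These constants, and those hidden in $O(\cdot)$ in the results below, do not depend on $V$, $K$, $\delta$ or the horizon $T$.

\subsection{Design of virtual queues}
Each DC is assigned a nominal power $\tilde p_{i,t}\in[0,P_i]$. It equals $p^d_{i,t}$ unless the DC runs out of work, in which case $p^d_{i,t}<\tilde p_{i,t}$ and $Q_{b,i,t+1}=0$. Delay is controlled by the service queues
\begin{equation}\label{eq:Z}
Z_{i,t+1}=[Z_{i,t}+\delta P_i-\tilde p_{i,t}]^+,\qquad Z_{i,1}=0 .
\end{equation}
A DC needs stored work in order to offer an interval. We therefore measure the workload queues from the level $\theta=2\Lambda V+\max_iP_i$, and set
\begin{equation}
\Theta_t=[Q_{f,j,t}-M_j-\theta;\ Q_{b,i,t}-\theta;\ Z_{i,t};\ Q_{c,t}].
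\end{equation}
Note that $\|\Theta_1\|=O(V)$.

\begin{theorem}\label{thm:queues}
Under Assumption~\ref{as:margin}, Algorithm~\ref{alg} has the following properties, whether or not the forecasts are correct.

(a) In the pathwise setting, every queue is $O(V+K)$ in every slot. Any $n$ consecutive slots emit at most $nE+O(V+K)$. If $\delta>0$, all work is completed within $O((V+K)/\delta)$ slots of its arrival.

(b) In every setting, the algorithm is admissible and its long-run mean backlog is $O(V+K)$.
\end{theorem}

Appendix~\ref{app:queues} contains the proof.

\subsection{Lyapunov optimization}
We omit the index $t$ when a single slot is considered. Let $L_t=\frac12\|\Theta_t\|^2$, and define the prices
\begin{align*}
\lambda&=\Theta/V=[\lambda_{f,j};\ \lambda_{b,i};\ \zeta_i;\ \mu],\\
\pi_i&=\lambda_{b,i}+\zeta_i-\beta_i\mu,\qquad \Pi=\textstyle\sum_iP_i|\pi_i|.
\end{align*}
Here $\pi_i$ is the net value of consuming one more unit at DC $i$.

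Let $\Delta_t$ be the increment of $\Theta_t$ before positive parts are taken, and let $g_t=g^\delta_t(m_t,\tilde p_t)$. Then $\|\Theta_{t+1}-\Theta_t\|\le\|\Delta_t\|\le G$. If $p^d_i<\tilde p_i$, then $Q_{b,i}<P_i\le\theta$, so $\lambda_{b,i}<0$. It follows that
\[
\lambda\cdot(\Delta_t-g_t)=\sum\nolimits_i(\tilde p_i-p^d_i)(\lambda_{b,i}-\beta_i\mu)\le0 .
\]
Since $L_{t+1}\le\frac12\|\Theta_t+\Delta_t\|^2$, we obtain
\begin{equation}\label{eq:drift}
L_{t+1}-L_t\le\Theta_t\cdot g_t+G^2/2 .
\end{equation}
The algorithm should thus make the \textit{score} $S_t=f_t-\lambda_t\cdot g_t$ large.

Among decisions of zero width that satisfy \eqref{eq:cap}, the score is maximized by
\begin{equation}\label{eq:rigid}
m^\circ_{ji}=M_{ji}\mathbf 1\{\lambda_{f,j}>\lambda_{b,i}\},\qquad p^\circ_i=P_i\mathbf 1\{\pi_i>0\}.
\end{equation}
Let $S^\circ=-\lambda\cdot g^\delta(m^\circ,p^\circ)$. For every $(m,p)$ within the capacities,
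\begin{equation}\label{eq:id}
\begin{aligned}
S^\circ+\lambda\cdot g^\delta(m,p)={}&\textstyle\sum_{j,i}|\lambda_{f,j}-\lambda_{b,i}|\,|m_{ji}-m^\circ_{ji}|\\
&+\textstyle\sum_i|\pi_i|\,|p_i-p_i^\circ| .
\end{aligned}
\end{equation}

Next, put $h^\rf_t=g^\delta_t(m^\rf_t,p^\rf_t)+[0;0;sP_i/2;\sigma]$. Its third block is nonpositive because $\delta\le s/2$. Hence $h^\rf_t$ is $K$-regular, with the third block of $Y_t$ set to zero. Assumption~\ref{as:margin} and \eqref{eq:id} give
\begin{equation}\label{eq:margin}
S^\circ+\lambda\cdot h^\rf\ge s\Pi+U,
\end{equation}
where $U=\sigma\sum_{j,i}|\lambda_{f,j}-\lambda_{b,i}|+\frac s2\sum_iP_i\zeta_i+\sigma\mu\ge0$. Moreover,
\begin{equation}\label{eq:norm}
s^2\Pi+U\ge\eta\|\lambda\| .
\end{equation}
To see this, let $X=\sum_i(|\pi_i|+\zeta_i)+\sum_{j,i}|\lambda_{f,j}-\lambda_{b,i}|+\mu$. The left side is at least $\min\{\sigma,s^2\min_iP_i\}X$. Since $|\lambda_{b,i}|\le|\pi_i|+\zeta_i+\bar\beta\mu$ and every MN has a link, each coordinate of $\lambda$ has magnitude at most $(1+\bar\beta)X$.

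\subsection{Real-time algorithm}
The algorithm always routes $m=m^\circ$. A slot is \textit{normal} if $\|\lambda\|\le2\Lambda$, and is a \textit{recovery slot} otherwise. In normal slots, $\Pi\le H-R$.

In a normal slot, DC $i$ offers an interval of width $x_iP_i$ with one end at its preferred level $p_i^\circ$:
\begin{equation}\label{eq:interval}
[\check p_i,\hat p_i]=\begin{cases}[0,\ x_iP_i],&\pi_i\le0,\\ [(1-x_i)P_i,\ P_i],&\pi_i>0.\end{cases}
\end{equation}
In a recovery slot, we set $x_i=0$ and $\tilde p_i=p_i^\circ$.

Put $z_i=u_i$ if $\pi_i\le0$, and $z_i=1-u_i$ otherwise. This is the fraction of the width by which the dispatch pulls the DC away from $p_i^\circ$. In both kinds of slot,
\begin{equation}\label{eq:score}
S=S^\circ+v(x),\qquad v(x)=\sum\nolimits_iP_ix_i(\gamma_i-|\pi_i|z_i).
\end{equation}
The forecast band for $u_i$ becomes a band $[z_i^+-\epsilon,z_i^+]$ for $z_i$.

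It remains to choose $x_i$ before $z_i$ is known. Define
\begin{equation}\label{eq:psi}
\psi=\begin{cases}
\epsilon/4,& s\le\frac{1-\epsilon}2,\\[2pt]
\dfrac{\epsilon s(1-\epsilon-s)}{(1-\epsilon)^2},&\frac{1-\epsilon}2<s<1-\sqrt\epsilon,\\[8pt]
\dfrac{\epsilon(1-s)}{(1+\sqrt\epsilon)^2},& s\ge1-\sqrt\epsilon,
\end{cases}
\end{equation}
and
\begin{equation}\label{eq:c}
c=c(s,\epsilon)=\frac{s}{s+\psi}.
\end{equation}
In particular, $c(s,0)=1$ and $c(s,1)=4s/(1+3s)$. Let $q$ equal $1/2$, $s/(1-\epsilon)$ and $1/(1+\sqrt\epsilon)$ in the three cases of \eqref{eq:psi}, and let $r=\epsilon q^2$. With $b_i=|\pi_i|z_i^+-\gamma_i$, the width rule is
\begin{equation}\label{eq:rule}
x_i=\begin{cases}1,&b_i\le0,\\ c\,\min\{1,\ r|\pi_i|/b_i\},&b_i>0.\end{cases}
\end{equation}
The full interval is offered when it pays for every signal in the band. Otherwise the interval is narrowed so that its worst-case loss of score is at most $cr|\pi_i|P_i$.

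\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:margin} hold, and let $f^*_t$ be the rewards of any $K$-benchmark with base load $\delta'\in[0,\delta]$. For every $T\ge1$, Algorithm~\ref{alg} satisfies
\begin{align}
\frac1T\sum_{t=1}^T\EE[f_t]\ge{}&\frac{c(s,\epsilon)}T\sum_{t=1}^T\EE[f^*_t]-\frac{G^2+6GK}{2V}\notag\\
&-H(\delta-\delta'+\bar e_T)-\frac{(\|\Theta_1\|+K)^2}{2VT},\label{eq:main}
\end{align}
where $\bar e_T=\frac1T\sum_{t\le T}\EE[e_t]$.
\end{theorem}

The proof is given in Appendix~\ref{app:main}. In the pathwise setting the expectations disappear. The algorithm is deterministic, so \eqref{eq:main} also holds for the realized signals when the grid operator picks them after seeing the intervals.

To read off the tradeoffs, suppose that the bands are correct and $V\ge K\ge1$, and take $\delta=sK/(2V)$. The long-run additive loss is then $O(K/V)$, the backlog is $O(V)$, and the worst-case delay is $O(V^2/K)$. Thus a backlog limit $W$ costs $O(K/W)$ and a deadline $D$ costs $O(\sqrt{K/D})$, provided that $W$ and $D$ exceed a constant multiple of $K$. Against benchmarks with a fixed base load $\delta'\in(0,s/2]$, the choice $\delta=\delta'$ gives loss $O(K/V)$ with delay $O(V)$.

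\subsection{Disaggregation and queue update}
In a recovery slot, DC $i$ reports the single point
\begin{equation}\label{eq:point}
\check p_i=\hat p_i=\min\{p_i^\circ,\ Q_{b,i}+\textstyle\sum_jm^\circ_{ji}\}.
\end{equation}

\begin{proposition}\label{prop:feas}
In every slot, the routing $m^\circ$ and the reported intervals satisfy \eqref{eq:cap} and \eqref{eq:avail}. Hence this one routing realizes every dispatch in the product of the intervals.
\end{proposition}
\begin{proof}
The capacities hold because $0\le x_i\le1$. If MN $j$ uses link $(j,i)$, then $Q_{f,j}>M_j+Q_{b,i}\ge M_j$, so it can fill all of its links. In a normal slot, $Q_{b,i}\ge\theta-2\Lambda V\ge P_i\ge\hat p_i$. In a recovery slot, availability is part of \eqref{eq:point}.
\end{proof}

Algorithm~\ref{alg} collects the steps. It needs no optimization solver, and its work per slot is linear in the size of the network.

\begin{algorithm}
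\caption{Closed-Loop Flexibility Quantification}\label{alg}
\begin{algorithmic}
\State \textbf{Initialization:} Choose $V$ and $\delta$, and start with empty queues.
\State \textbf{1. Pricing:} Observe $\omega_t$ and the bands. Compute $\lambda_t$ and $\pi_{i,t}$, and route $m^\circ$ from \eqref{eq:rigid}.
\State \textbf{2. Reporting:} If $\|\lambda_t\|\le2\Lambda$, report \eqref{eq:interval} with the widths \eqref{eq:rule}. Otherwise report \eqref{eq:point}.
\State \textbf{3. Dispatch and Update:} Consume $p^d_t$. Set $\tilde p_t=p_t^d$ in a normal slot and $\tilde p_t=p^\circ_t$ otherwise. Apply \eqref{eq:dyn} and \eqref{eq:Z}, and repeat from step \textbf{1}.
\end{algorithmic}
\end{algorithm}

\subsection{Learning the dispatch signals}
The DC operator does not have to trust one forecast. Suppose that $N\ge2$ forecasters, with band widths $\epsilon_k$, propose vectors $x^k$ through \eqref{eq:rule}, and propose $0$ in recovery slots. In slot $t$, use the average of these vectors with weights proportional to
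\[
\exp\Big(H^{-1}\sqrt{8\ln N/t}\ \textstyle\sum_{\tau<t}v_\tau(x^k_\tau)\Big).
\]

\begin{corollary}\label{cor:pool}
With these widths, Theorem~\ref{thm:queues} still holds. Inequality \eqref{eq:main} holds for every $k$ simultaneously, with ratio $c(s,\epsilon_k)$, the error of forecaster $k$, and an extra loss $2H\sqrt{\ln N/T}$.
\end{corollary}

\begin{corollary}\label{cor:iid}
In the i.i.d.\ setting, let Assumption~\ref{as:margin} hold with $K=0$. Let $f^{\rm opt}$ be the supremum of the long-run mean reward over admissible causal policies. Run Algorithm~\ref{alg} with $\epsilon=0$, and forecast $u_t$ by histogram regression on $\omega_t$. Then
\begin{equation}\label{eq:iid}
f^{\rm opt}-\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\EE[f_t]\le\frac{G^2}{2V}+H\delta .
\end{equation}
The same bound holds for the open-loop problem $\mathbf{P1}$ of \cite{wang}, if $\gamma_i$ is replaced by $\gamma_i-\beta_i\mu$ in \eqref{eq:rule}.
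\end{corollary}

Both proofs are in Appendix~\ref{app:cor}. For $\delta\le1/V$, the gap \eqref{eq:iid} is at most $B/V$ with $B=G^2/2+H$. Pooling the histogram forecast with the band $[0,1]$ yields one algorithm that needs no information about the grid operator. It has ratio $4s/(1+3s)$ against clairvoyant schedules on arbitrary paths, and ratio $1$ against causal policies on i.i.d.\ inputs.

\section{Performance Limits}\label{sec:limits}
We now evaluate the guarantee on explicit instances.

\subsection{Optimality of the guarantee}
In the next theorem, the input path is drawn at random. Every possible path has correct bands and satisfies Assumption~\ref{as:margin} with $K=0$. The rewards $f_t^*$ belong to a clairvoyant schedule that has backlog $K$ and satisfies \eqref{eq:cap} and \eqref{eq:avail}. Online algorithms may be randomized and may know the distribution.

\begin{theorem}\label{thm:lower}
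(a) Let $s\in(0,\frac12]$ and $\epsilon\in(0,1]$. There is an instance with one MN and one DC on which every online algorithm has $\sum_{t\le T}\EE[f_t]\le sT$, while for every integer $K\ge3$,
\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\EE[f_t^*]\ge\frac{s}{c(s,\epsilon)}-\frac1{2s\sqrt{K-2}} .
\]

(b) There is a system with one MN, two DCs, $s=\frac14$ and $\epsilon=0$ with the following property. For all integers $W,D\ge K\ge1$, there are two input distributions such that $\liminf_T\frac1T\sum_{t\le T}\EE[f_t^*-f_t]$ is
\begin{itemize}
\item at least $K/(160W)$ under the first, for every online algorithm whose DC backlogs never exceed $W$;
\item at least $\frac1{80}\sqrt{K/D}$ under the second, for every online algorithm that completes all work within $D$ slots.
\end{itemize}
\end{theorem}

Appendix~\ref{app:lower} gives the proof. By part (a), any ratio above $c(s,\epsilon)$ leaves a positive loss per slot for some fixed $K$, however much backlog the algorithm may use. Since $c(s,\epsilon)\to0$ as $s\to0$ for $\epsilon>0$, the margin $s$ cannot be dispensed with. Part (b) matches both tradeoffs stated after Theorem~\ref{thm:main}. In particular, a gap $O(1/V)$ with worst-case delay $O(V)$ is impossible on arbitrary paths.

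\subsection{Comparison with the original algorithm}
A change of algorithm is needed even in the setting of \cite{wang}.

\begin{proposition}\label{prop:source}
Take one MN and one DC, with $a_t\equiv1$, $M=2$, an integer capacity $P\ge7$, $\beta_t\equiv0$ and $E=1$. Let $\gamma_t$ be i.i.d.\ uniform on $\{0,1\}$. The open-loop optimum is at least $P/2$. For every choice of its parameters, the algorithm $\mathbf{P3}$ of \cite{wang} has time-average expected reward at most $3$.
\end{proposition}

The proof is in Appendix~\ref{app:source}. That algorithm uses up the stored work that it needs for later offers. The argument in \cite{wang} compares it with a stationary policy, whose decisions need not satisfy \eqref{eq:avail} at the algorithm's queue state. The instance satisfies Assumption~\ref{as:margin}, so Corollary~\ref{cor:iid} gives our algorithm a gap $O(1/V)$ on it.

\subsection{Impact of margin and forecast width}
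TABLE~\ref{tab:c} evaluates \eqref{eq:c}. A system that can run at half capacity keeps $80\%$ of the clairvoyant flexibility with no forecast at all. Forecasts matter most when the margin is small, since $c=1/(1+\epsilon/(4s))$ whenever $s\le(1-\epsilon)/2$.

\begin{table}[t]
\centering
\caption{The optimal ratio $c(s,\epsilon)$.}\label{tab:c}
\begin{tabular}{@{}cccccc@{}}
\toprule
 & $\epsilon=0$ & $\epsilon=0.1$ & $\epsilon=0.25$ & $\epsilon=0.5$ & $\epsilon=1$\\
\midrule
$s=0.1$ & 1 & 0.800 & 0.615 & 0.444 & 0.308\\
$s=0.3$ & 1 & 0.923 & 0.828 & 0.714 & 0.632\\
$s=0.5$ & 1 & 0.953 & 0.900 & 0.854 & 0.800\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:end}
We have extended the $B/V$ guarantee for DC flexibility from a stationary open-loop model to the closed loop with arbitrary inputs. Uncertainty about the dispatch costs exactly the factor $c(s,\epsilon)$ in the worst case. A closed-form width rule attains this factor with hard bounds on backlog, delay and carbon overdraft.

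Some questions remain. The benchmark faces the same normalized signals as the algorithm, so we do not model how an operator would have reacted to different intervals. The additive terms are shown to be tight only for $\epsilon=0$, and their constants have not been optimized.

\appendices

\section{Proof of Theorem \ref{thm:queues}}\label{app:queues}
Let $Y_t$ witness the regularity of $h_t^\rf$, and put $\Phi_t=L_t-\Theta_t\cdot Y_t$. Then
\begin{align*}
\Phi_{t+1}-\Phi_t={}&L_{t+1}-L_t-\Theta_t\cdot(Y_{t+1}-Y_t)\\
&-(\Theta_{t+1}-\Theta_t)\cdot Y_{t+1}.
\end{align*}
The last two blocks of $\Theta_t$ are nonnegative. With $C=G^2/2+GK$, Definition~\ref{def:reg} and \eqref{eq:drift} therefore give
\begin{equation}\label{eq:Phi}
\EE[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]\le\EE[\Theta_t\cdot(g_t-h^\rf_t)\mid\mathcal F_t]+C.
\end{equation}
In a recovery slot, $\lambda\cdot g_t=-S^\circ$. By \eqref{eq:margin} and \eqref{eq:norm},
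\begin{equation}\label{eq:neg}
\Theta_t\cdot(g_t-h_t^\rf)\le-\eta\|\Theta_t\| .
\end{equation}

\textit{Part (a).} Let $W_0=\max\{2\Lambda V,C/\eta\}$ and $W_1=\max\{\|\Theta_1\|,W_0+G\}$. If $\|\Theta_t\|>W_0$, then $\Phi_{t+1}\le\Phi_t$. Otherwise $\|\Theta_{t+1}\|\le W_1$. By induction, $\Phi_t\le W_1^2/2+KW_1$ for all $t$. Since $\Phi_t\ge\|\Theta_t\|^2/2-K\|\Theta_t\|$, we get
\[
\|\Theta_t\|\le W_1+2K=O(V+K).
\]
All queues are thus at most $\bar Q=W_1+2K+\theta+\max_jM_j$. Summing the carbon recursion bounds the emissions of $n$ slots by $nE+\bar Q$.

Suppose that work entering MN $j$ in slot $t$ is still there after slot $t+n$. By FIFO, so are all arrivals of slots $t+1,\dots,t+n$. Assumption~\ref{as:margin} shows that these total at least $n\sigma-2K$. Hence $n\le(\bar Q+2K)/\sigma$.

Suppose that work entering DC $i$ in slot $t$ is still there after slot $t+n$. The DC did not run out of work in slots $t+1,\dots,t+n$, so $\tilde p_i=p^d_i$ in them. By FIFO, it served at most $\bar Q$ in these slots. Summing \eqref{eq:Z} gives $n\delta P_i-\bar Q\le\bar Q$. The total delay is therefore at most
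\[
2+\frac{\bar Q+2K}{\sigma}+\frac{2\bar Q}{\delta\min_iP_i}.
\]

\textit{Part (b).} In a normal slot, $\|\Theta_t\|\le2\Lambda V$ and $\|g_t-h_t^\rf\|=O(1)$. Together with \eqref{eq:neg}, this bounds the right side of \eqref{eq:Phi} by $-\eta\|\Theta_t\|+O(V+K)$ in every slot. Summing and using $\Phi_t\ge-K^2/2$ proves the mean backlog bound. The same sum shows that $\EE[\Phi_T]$ grows at most linearly in $T$. Hence $\EE\|\Theta_T\|/T\to0$, which implies admissibility. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We first prove a scalar inequality for the width rule.

\begin{lemma}\label{lem:scalar}
There is $\kappa\in[s,1]$, depending only on $s$ and $\epsilon$, such that the rule \eqref{eq:rule} satisfies
\begin{equation}\label{eq:scalar}
x(\gamma-|\pi|z)+(1-\kappa)s|\pi|\ge[c\gamma-\kappa|\pi|z]^+
\end{equation}
for every $z\in[z^+-\epsilon,z^+]\subseteq[0,1]$.
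\end{lemma}
\begin{proof}
Let $\nu$ equal $0$, $\epsilon(2q-1)/(1-\epsilon)$ and $r$ in the three cases of \eqref{eq:psi}. In each case $\frac12\le q\le1/(1+\sqrt\epsilon)$, and substitution gives
\[
\nu(1-\epsilon)=\epsilon(2q-1),\quad\psi=r-\nu s,\quad0\le\nu\le r\le\tfrac14 .
\]
In the middle case, $\nu\le r$ follows from $(1-\epsilon)(r-\nu)=\epsilon[(1-q)^2-\epsilon q^2]\ge0$.

Set $\kappa=c(1-\nu)\le1$. We have $c\ge4s/3$ and $1-\nu\ge3/4$, so $\kappa\ge s$. Since $s=c(s+\psi)$, we also have $(1-\kappa)s=c(\psi+\nu s)=cr$.

If $\pi=0$, then $x=1$ and \eqref{eq:scalar} is clear. Otherwise scale $\gamma$ and $\pi$ so that $|\pi|=1$ and $b=z^+-\gamma$. The left side of \eqref{eq:scalar} is nonnegative, because $x(z-\gamma)\le x[b]^+\le cr$. It remains to show that
\begin{equation}\label{eq:rest}
(1-x/c)(\gamma-z)+\nu z\le r .
\end{equation}
Note that $\nu z\le r$. If $b\le0$, then $x=1\ge c$ and $\gamma\ge z$, so \eqref{eq:rest} holds. If $0<b\le r$, then $x=c$ and it holds again.

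If $b>r$, then $x/c=r/b<1$. The left side of \eqref{eq:rest} is affine in $z$, so we check the two ends. At $z=z^+$ its first term is negative. At $z=z^+-\epsilon\le1-\epsilon$ it is at most
\[
\Big(1-\frac rb\Big)(\epsilon-b)+\epsilon(2q-1)=r-\frac{(b-q\epsilon)^2}{b}\le r.\qedhere
\]
\end{proof}

\textit{Step 1: two bounds on the score.} Let a bar denote conditional expectation given $\mathcal G_t$. Let $g^*=g^\delta(m^*,p^{d*})$ be the increment of the benchmark. Its interval lies in $[0,P_i]$, so $|p_i^{d*}-p_i^\circ|\ge z_iw_i^*$. By \eqref{eq:id},
\begin{equation}\label{eq:bench}
S^\circ+\lambda\cdot\bar g^*\ge\sum\nolimits_i|\pi_i|\bar z_iw_i^* .
\end{equation}

Consider a normal slot. The difference of the two sides of \eqref{eq:scalar} is $|\pi|$-Lipschitz in $z$, and $\Pi\le H$. Summing \eqref{eq:scalar} with weights $P_i$ and using \eqref{eq:score} gives
\begin{equation}\label{eq:sum}
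\begin{aligned}
\bar S\ge{}&S^\circ-(1-\kappa)s\Pi-He_t\\
&+\textstyle\sum_iP_i[c\gamma_i-\kappa|\pi_i|\bar z_i]^+ .
\end{aligned}
\end{equation}
Since $0\le w_i^*\le P_i$, inequality \eqref{eq:bench} shows that the last sum is at least $cf^*-\kappa(S^\circ+\lambda\cdot\bar g^*)$. Also $s\Pi\le S^\circ+\lambda\cdot h^\rf$ by \eqref{eq:margin}. The terms in $S^\circ$ cancel, and
\begin{equation}\label{eq:I}
\bar S\ge cf^*-\kappa\lambda\cdot\bar g^*-(1-\kappa)\lambda\cdot h^\rf-He_t .
\end{equation}
Alternatively, drop the last sum in \eqref{eq:sum}. Then \eqref{eq:margin}, $\kappa s\ge s^2$ and \eqref{eq:norm} give
\begin{equation}\label{eq:II}
\bar S\ge\eta\|\lambda\|-\lambda\cdot h^\rf-He_t .
\end{equation}
This second bound also holds in recovery slots, where $S=S^\circ$.

\textit{Step 2: interpolation.} Let $\phi(y)=\min\{1,[2\Lambda/y-1]^+\}$, with $\phi(0)=1$. Where $\phi(\|\lambda\|)>0$, the slot is normal and \eqref{eq:I} applies. Where $\phi(\|\lambda\|)<1$, we have $\eta\|\lambda\|>R\ge cf^*$. Combine \eqref{eq:I} and \eqref{eq:II} with weights $\phi$ and $1-\phi$. With $\xi_t=\kappa\phi(\|\lambda_t\|)\lambda_t$, every slot satisfies
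\[
\bar S_t\ge cf_t^*-\xi_t\cdot\bar g_t^*-(\lambda_t-\xi_t)\cdot h_t^\rf-He_t .
\]
Let $h_t^*=g_t^{\delta'}(m_t^*,p_t^{d*})$, which is $K$-regular. Since $\|\xi_t\|\le\Lambda$, we have $\xi_t\cdot(g_t^*-h_t^*)\le H(\delta-\delta')$. Hence
\begin{equation}\label{eq:slot}
\begin{aligned}
\EE[S_t]\ge{}&c\,\EE[f_t^*]-H(\delta-\delta'+\EE[e_t])\\
&-\EE[\xi_t\cdot h_t^*+(\lambda_t-\xi_t)\cdot h_t^\rf].
\end{aligned}
\end{equation}

The map $\lambda\mapsto\phi(\|\lambda\|)\lambda$ is $1$-Lipschitz. Indeed, for unit vectors $n,n'$ and $y,y'\ge0$,
\[
\|yn-y'n'\|^2=(y-y')^2+2yy'(1-n\cdot n').
\]
Neither term grows under $y\mapsto y\phi(y)$, because this function is $1$-Lipschitz and lies in $[0,y]$. Thus $\xi_t$ moves by at most $G/V$ per slot, and $\lambda_t-\xi_t$ by at most $2G/V$.

\textit{Step 3: summation by parts.} Let $Y_t$ witness the regularity of $h_t^*$. The vector $\xi_t$ is $\mathcal F_t$-measurable and its last two blocks are nonnegative. So $\EE[\xi_t\cdot h^*_t]\le\EE[\xi_t\cdot(Y_{t+1}-Y_t)]$, and
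\begin{align*}
\sum_{t=1}^T\xi_t\cdot(Y_{t+1}-Y_t)={}&\xi_{T+1}\cdot Y_{T+1}-\xi_1\cdot Y_1\\
&-\sum_{t=1}^T(\xi_{t+1}-\xi_t)\cdot Y_{t+1}\\
\le{}&K(\|\xi_1\|+\|\xi_{T+1}\|+TG/V).
\end{align*}
The same argument applies to $\lambda_t-\xi_t$ and $h_t^\rf$. Since $\|\xi_t\|+\|\lambda_t-\xi_t\|=\|\Theta_t\|/V$, the last expectation in \eqref{eq:slot} sums to at most
\begin{equation}\label{eq:parts}
\frac KV\big(\|\Theta_1\|+\EE\|\Theta_{T+1}\|+3TG\big).
\end{equation}
Finally, \eqref{eq:drift} yields
\begin{equation}\label{eq:tele}
\sum_{t=1}^Tf_t\ge\sum_{t=1}^TS_t+\frac{\|\Theta_{T+1}\|^2-\|\Theta_1\|^2-TG^2}{2V}.
\end{equation}
Combine \eqref{eq:slot}--\eqref{eq:tele}, and apply $y^2/2-Ky\ge-K^2/2$ with $y=\|\Theta_{T+1}\|$. Division by $T$ gives \eqref{eq:main}. \hfill$\square$

\section{Proofs of Corollaries \ref{cor:pool} and \ref{cor:iid}}\label{app:cor}
\textit{Corollary \ref{cor:pool}.} Appendix~\ref{app:queues} allows any widths in $[0,1]$ in normal slots, so Theorem~\ref{thm:queues} is unaffected.

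For convex losses in $[0,1]$, exponential weights with rate $\sqrt{8\ln N/t}$ has regret at most $\sqrt{2T\ln N}+\sqrt{\ln N/8}$ on every sequence \cite[Thm.~2.3]{cbl}. The payoff $v_t$ is linear in $x$ and lies in $[R-H,R]$. Hence, for every $k$,
\[
\sum\nolimits_{t\le T}S_t\ge\sum\nolimits_{t\le T}\big(S_t^\circ+v_t(x_t^k)\big)-2H\sqrt{T\ln N}.
\]
Steps 1 and 2 of Appendix~\ref{app:main} apply to $S_t^\circ+v_t(x_t^k)$ at the actual prices. Step 3 is unchanged.

\textit{Corollary \ref{cor:iid}.} Take an admissible causal policy, and let $y_t$ collect its realized routing and its interval ends. Define
\[
\bar y_T(\omega)=\frac1T\sum\nolimits_{t\le T}\EE[y_t\mid\omega_t=\omega].
\]
By causality, $u_t$ is independent of the intervals given $\omega_t$. The policy's $T$-slot averages of $\EE[f_t]$ and $\EE[g^0_t]$ therefore equal the one-slot means of the rule $\bar y_T$. These means are continuous affine functionals on $L^2$, and the rules satisfying \eqref{eq:cap} form a weakly compact set.

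Take a weak limit $y$ along a subsequence that attains the upper limit of the average reward. By admissibility, the mean of $g^0_t$ under $y$ is zero in the first two blocks and nonpositive in the others. So $y(\omega_t)$ is a $0$-benchmark with base load $0$, and it earns the policy's long-run reward.

Use cubes of side $\rho_t$ for the histogram, where $\rho_t\to0$ and $t\rho_t^{J+2I}\to\infty$. For i.i.d.\ data with bounded responses, this estimate converges in mean square to the regression function \cite[Thm.~4.2]{gyorfi}. Thus $\bar e_T\to0$, and Theorem~\ref{thm:main} with $c=1$ gives \eqref{eq:iid}.

In the open loop, $u\equiv0$ is known, and every increment gains $\sum_i\beta_iw_i$ in its carbon coordinate. The bound $G$, the reference schedule and the recovery slots are unaffected. In the scores of the algorithm and of the benchmark, $\gamma_i$ becomes $\gamma_i'=\gamma_i-\beta_i\mu$. For $\epsilon=0$, the rule gives $x_i(\gamma'_i-|\pi_i|z_i)=[\gamma'_i-|\pi_i|z_i]^+$ for either sign of $\gamma_i'$. So \eqref{eq:I} and \eqref{eq:II} hold with $c=\kappa=1$ and the modified increments. The remaining arguments, including Appendix~\ref{app:queues}, apply as written. \hfill$\square$

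\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Throughout, $\beta\equiv0$ and $E=1$.

\subsection{The ratio}
Let $P=M=1$ and $a_t\equiv s$. Assumption~\ref{as:margin} holds with $m^\rf=p^\rf=\sigma=s$. As in classical prophet inequalities \cite{hill}, we make every online decision a fair bet.

A slot of type $(\ell,y)$ has band $[\ell,\ell+\epsilon]$. Its signal is $\ell$ with probability $y$ and $\ell+\epsilon$ otherwise. Its reward is the mean signal, $\gamma=\ell+(1-y)\epsilon$. Slots are independent. For an online algorithm,
\[
\EE[f_t]=\EE[u_tw_t]\le\EE[p_t^d].
\]
Total consumption is at most $sT$, which proves the first claim.

The clairvoyant tentatively offers $[0,1]$ if $u_t\le\gamma_t$, and $[0,0]$ otherwise. Call reward minus consumption the surplus. The mean consumption and mean surplus form the pair $(y\ell,\ \epsilon y(1-y))$ for $0<y<1$, and the pair $(1,0)$ for type $(1-\epsilon,0)$. In each case of \eqref{eq:psi}, we draw types so that the mean pair is $(s,\psi)$.
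\begin{itemize}
\item In the first case, mix types $(0,\frac12)$ and $(1-\epsilon,\frac12)$. Their pairs are $(0,\frac\epsilon4)$ and $(\frac{1-\epsilon}2,\frac\epsilon4)$.
\item In the second case, use type $(1-\epsilon,q)$ alone.
\item In the third case, mix types $(1-\epsilon,q)$ and $(1-\epsilon,0)$. Their pairs are $(1-\sqrt\epsilon,\ r\sqrt\epsilon)$ and $(1,0)$, and $\psi=r(1-s)$.
\end{itemize}
The tentative mean reward is $s+\psi=s/c$.

To bound the backlog, use blocks of $n=K-2$ slots. Let $C$ be the tentative consumption of a block. Mix its intervals with $[0,0]$ if $C>sn$, and with $[1,1]$ if $C<sn$, so that it consumes exactly $sn$. Since $s\le\frac12$, the mixing weight is at most $|C-sn|/(sn)$. We have $\EE|C-sn|\le\sqrt n/2$, so the expected loss per slot is at most $1/(2s\sqrt n)$.

Forward all work on arrival, and idle for $n+\lceil1/s\rceil$ slots before the first block. Each block then starts with a stock in $[sn+1,sn+2]$, and the DC queue stays in $[1,n+2]$. Hence \eqref{eq:avail} holds and the backlog is at most $K$.

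\subsection{The additive terms}
Let $a_t\equiv1$, $M_{11}=M_{12}=1$ and $P_1=P_2=2$. Splitting the work equally verifies Assumption~\ref{as:margin} with $s=\frac14$ and $\sigma=\frac12$. Let $u\equiv1$. Then DC $i$ earns at most $\gamma_{i,t}p^d_{i,t}$, with equality if $\check p_{i,t}=0$. Set $\gamma_{2,t}\equiv\frac12$, and write $\gamma_t,m_t,Q_t,p_t$ for the quantities of DC~1.

Fix an integer $n\ge1$. An \textit{active phase} consists of blocks of $K$ slots, in each of which $\gamma_t$ is constant. It starts at $\frac34$ and moves by $\pm1/(4n)$ with equal probabilities between blocks. It ends with the first block at $\frac12$ or $1$. The expected number of moves is $n^2$, and by symmetry the expected number of upward moves is $n^2/2$. Outside active phases, $\gamma_t=0$.

In an active phase, the clairvoyant sends all work to DC~1. It postpones the work of a block by $K$ slots if the next move of that phase is upward, and otherwise serves it at once. At other times it serves the work at once at DC~2. Its backlog and its delay are at most $K$. Up to a bounded end effect, it earns
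\[
\Gamma_T=\sum\nolimits_{t\le T}\max\{\gamma_t,\tfrac12\}
\]
plus $K/(4n)$ per upward move. This bonus has mean $Kn/8$ per active phase.

An online algorithm forwards at most $T$ units by slot $T$, and $m_t\le1$. Therefore
\begin{equation}\label{eq:Gamma}
\sum\nolimits_{t\le T}\big(\max\{\gamma_t,\tfrac12\}\,m_t+\tfrac12m_{12,t}\big)\le\Gamma_T .
\end{equation}

\textit{Backlog limit.} Let independent active phases follow one another directly, with $n=\lceil4W/K\rceil\le5W/K$. Since $p_t=m_t+Q_t-Q_{t+1}$ and $Q_1=0$,
\[
\sum_{t\le T}\gamma_tp_t\le\sum_{t\le T}\gamma_tm_t+\sum_{t\le T}(\gamma_{t+1}-\gamma_t)Q_{t+1}.
\]
Within a phase, the terms of the last sum have mean zero. At the end of a phase, the term is at most $W/4$. By \eqref{eq:Gamma}, the algorithm's expected reward exceeds $\EE[\Gamma_T]$ by at most $W/4$ per completed phase. The renewal-reward theorem bounds the gap per slot from below by
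\[
\frac{Kn/8-W/4}{K(n^2+1)}\ge\frac1{32n}\ge\frac{K}{160W}.
\]

\textit{Deadline.} Let $n=\lceil\sqrt{D/K}\rceil\le2\sqrt{D/K}$. After each active phase, insert a pause of $D+X$ slots, where $X\ge1$ is an independent geometric variable with mean $2D$.

A piece of work sent to DC~1 in slot $t$ is served at a stopping time $\tau\in[t,t+D]$. If $t$ is active, the next pause lasts beyond $t+D$. Then $\gamma_t,\dots,\gamma_{t+D}$ is a supermartingale, and the conditional mean of $\gamma_\tau$ is at most $\gamma_t$. If $t$ lies in a pause, a new phase begins by slot $t+D$ with conditional probability at most $D/(2D)$. Then the conditional mean of $\gamma_\tau$ is at most $\frac12$.

Integrating over the pieces and using \eqref{eq:Gamma}, we see that the algorithm's expected reward is at most $\EE[\Gamma_T]$. Since $D\le Kn^2$, the gap per slot is at least
\[
\frac{Kn/8}{K(n^2+1)+3D}\ge\frac1{40n}\ge\frac1{80}\sqrt{\frac KD}.
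\]
This proves the theorem. \hfill$\square$

\section{Proof of Proposition \ref{prop:source}}\label{app:source}
Consider the policy that forwards work on arrival and sets $\hat p_t=\min\{P,Q_{b,t}+1\}$. It sets $\check p_t=\min\{P,[Q_{b,t}+1-P]^+\}$ if $\gamma_t=0$, and $\check p_t=0$ otherwise. After $P$ slots, $Q_{b,t}\ge P$ forever, so its mean reward is $P/2$. Above $2P$ the queue has drift $1-P/2<0$, and its increments are bounded, so its time-average mean is finite. The policy is thus feasible for $\mathbf{P1}$. If the delay parameters $\delta_f,\delta_b$ of \cite{wang} are at most $1$, the delay queues there satisfy $Z_{f,t}=0$ and $Z_{b,t}\le Q_{b,t}$. So it is then feasible for their problem $\mathbf{P2}$ as well.

Now run $\mathbf{P3}$. When $\gamma_t=0$, its objective does not involve $\hat p$. Given its lower routing $\check m$, the value $\check p$ minimizes
\[
\tfrac12(\check m-\check p)^2+\tfrac12(\delta_b-\check p)^2-(Q_b+Z_b)\check p
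\]
over $[0,\min\{P,Q_b+\check m\}]$. The unconstrained minimizer is at least $Q_b/2$, so $\check p\ge\frac12\min\{P,Q_b\}$. Since $\gamma_t$ is independent of $Q_{b,t}$,
\[
T\ge\sum_{t\le T}\EE[\check p_t]\ge\frac14\sum_{t\le T}\EE[\min\{P,Q_{b,t}\}].
\]
Every slot satisfies $\hat p_t\le\min\{P,Q_{b,t}\}+2$. Hence $\sum_{t\le T}\EE[f_t]\le\frac12(4T+2T)=3T$. \hfill$\square$

\end{document}
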